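\documentclass[runningheads]{llncs}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\mst}{mst}
\DeclareMathOperator{\comp}{comp}

\begin{document}

\title{Approximate Core Allocations for\\ Monotone Forest Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine the best ratio of the approximate core for monotone forest games.
In these games every vertex of an edge-weighted graph is a player, and a coalition is served by trees that cover it.
A tree costs its weight plus a setup cost, which is arbitrary except that it does not increase when the tree gains vertices.
The class contains edge cover games, minimum cost spanning tree games and the games of all downwards monotone forest problems, many of which are NP-hard.
We prove that every monotone forest game has a non-empty $\frac34$-core, and that an allocation in it can be found in polynomial time from a value oracle for the setup cost.
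No larger ratio holds for the class, even if the only requirement is that each tree has at least $k$ vertices, for any fixed $k\geq 2$.
Equivalently, the linear program for covering vertices by such trees has worst-case integrality gap exactly $\frac43$.
\keywords{Monotone forest game \and edge cover game \and approximate core \and integrality gap \and hypergraph matching.}
\end{abstract}

\section{Introduction}\label{sec:intro}

When several agents build a network together, they have to agree on who pays for it.
Cooperative game theory describes such a situation by the cost that each coalition would incur on its own.
An allocation of the total cost belongs to the core if it charges no coalition more than this amount, so that no coalition gains by leaving.

Many games arising from combinatorial optimization have an empty core.
The approximate core of Faigle and Kern~\cite{FK93} keeps the constraints of all coalitions, but asks to recover only a fraction $\alpha$ of the total cost.
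For a class of games, one wants to know the largest $\alpha$ that can always be attained, and whether it can be attained efficiently.
The answer is usually read from a linear program whose dual solutions are the allocations, as for packing and covering games~\cite{DIN99}, facility location games~\cite{GS04} and matching games~\cite{Vaz22}.

Lu, Xiao and Fang~\cite{LXF23} answered both questions for edge cover games.
They proved that the best ratio is $\frac34$, and more precisely $\frac{\ell}{\ell+1}$ on a graph whose shortest odd cycle has length $\ell$.
Their proof identifies the stable allocations with the dual solutions of the fractional edge cover problem, and then uses half-integrality.
An edge cover is a network in which every component has at least two vertices.
This is only one of many conditions that a component may have to meet.
It may need $k$ members, or enough supply, or one agent of each type, or a depot that must be paid for.
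What these conditions share is that a larger component meets them at least as cheaply as a smaller one.

When a component only needs a connection to a source, we obtain minimum cost spanning tree games, whose core is non-empty~\cite{Bird76,GH81}.
The other conditions have mainly been studied as optimization problems.
Imieli\'nska et al.~\cite{IKK93} gave a $2$-approximation for the cheapest forest whose components have at least $k$ vertices, a problem that is NP-hard for every $k\geq3$~\cite{IKK93,BCT11}.
Goemans and Williamson~\cite{GW94} extended the factor $2$ to all \emph{downwards monotone} forest problems, where the forbidden components form an arbitrary family closed under taking subsets.
They compare the forest with a dual solution of the natural cut relaxation.
Sharing each dual variable among the vertices of its set gives an allocation in the $\frac12$-core.
This relaxation cannot give a better guarantee: on a unit-weight cycle with $k$ vertices its value is $k/2$, while the optimum is $k-1$.
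Cou\"etoux, Davis and Williamson~\cite{CDW15} later obtained a $\frac32$-approximation, whose analysis was simplified in~\cite{RWY26}.
An approximation of the optimum does not by itself bound the ratio of the core, however.
Minimum edge covers can be computed exactly, and yet their ratio is $\frac34$.

In this work, we show that the ratio $\frac34$ of edge cover games holds for all of these conditions.
We consider \emph{monotone forest games}, in which every vertex is a player and each tree pays a setup cost that is a non-increasing function of its vertex set.
Given a value oracle for the setup cost, we compute in polynomial time a spanning forest and an allocation that recovers $\frac34$ of its cost and overcharges no coalition.
The ratio is optimal for the class.
Since the cut relaxation is too weak, we work with the constraints of all trees.
We replace them by polynomially many stronger constraints, read from the clusters of Kruskal's algorithm.
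We then cut these clusters at a random height, which turns the rounding problem into a hypergraph matching problem with edges of size at most four.

The paper has three further sections.
Section~\ref{sec:pre} defines the games and fixes notation.
Section~\ref{sec:main} constructs the forest and the allocation, and proves that the ratio cannot be improved.
Section~\ref{sec:conclusion} discusses some remaining questions.

\section{Preliminaries}\label{sec:pre}

A \emph{cost game} $\Gamma(V,c)$ is given by a finite set $V$ of players and a cost $c(S)\geq0$ for each coalition $S\subseteq V$.
For a vector $a$ indexed by $V$, write $a(S)=\sum_{v\in S}a_v$.
Following~\cite{LXF23}, we say that $a\in\mathbb{R}_+^V$ has the \emph{core property} if $a(S)\leq c(S)$ for all $S\subseteq V$.
The \emph{$\alpha$-core} consists of the vectors that have the core property and satisfy $a(V)\geq\alpha c(V)$.

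Let $G=(V,E;w)$ be an undirected graph with $n$ vertices and non-negative edge weights.
A \emph{setup cost} is a function $\varphi$ from the non-empty subsets of $V$ to $\mathbb{R}_+\cup\{\infty\}$ such that
\begin{equation}\label{eq:mono}
\varphi(U)\geq\varphi(U')\qquad\text{whenever } U\subseteq U'.
\end{equation}
We assume that $\varphi$ is finite on the vertex set of each component of $G$.
A \emph{tree} always means a subtree of $G$, possibly a single vertex, and its cost is
\[
\cost(T)=w(T)+\varphi(V(T)).
\]
In the \emph{monotone forest game} $\Gamma_{G,\varphi}(V,c)$, the cost $c(S)$ is the least total cost of a family of trees that covers $S$.
The cost of a spanning forest is the total cost of its components.
By~\eqref{eq:mono}, two intersecting trees can be merged at no extra cost, so $c(V)$ is the least cost of a spanning forest.
The following are examples.
\begin{enumerate}
\item Let $\varphi(U)=0$ if $|U|\geq k$ and $\varphi(U)=\infty$ otherwise.
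We call this the \emph{size-$k$ game}. For $k=2$ it is the edge cover game.
\item Setup costs with values in $\{0,\infty\}$ give exactly the downwards monotone forest problems.
\item If $f_v$ is the cost of joining $v$ to a source, then $\varphi(U)=\min_{v\in U}f_v$ gives the monotonic minimum cost spanning tree game.
\item A sum of setup costs is non-increasing as well.
Adding the first and third examples requires each tree to open a depot and to serve at least $k$ vertices.
\end{enumerate}
The trees of a coalition may pass through other players.
If this is forbidden, then $c(V)$ is unchanged and no other cost decreases, so our allocations remain valid for that variant.

\begin{lemma}\label{lem:core}
A vector $a\in\mathbb{R}_+^V$ has the core property in $\Gamma_{G,\varphi}(V,c)$ if and only if $a(V(T))\leq\cost(T)$ for every tree $T$.
\end{lemma}

\begin{proof}
The condition is necessary because $c(V(T))\leq\cost(T)$.
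For sufficiency, sum it over a cheapest family of trees covering $S$ and use $a\geq0$.
\qed
\end{proof}

Thus the vectors with the core property are the dual feasible solutions of the \emph{tree covering program}
\begin{equation}\label{lp:tree}
\min\Big\{\sum_T\cost(T)\lambda_T:\ \sum_{T:\,v\in V(T)}\lambda_T\geq1\ \ (v\in V),\ \ \lambda\geq0\Big\},
\end{equation}
where $T$ ranges over the trees of finite cost.
Its integral optimum is $c(V)$.

In algorithmic statements, all finite data are rational and $\varphi$ is given by a value oracle.
Polynomial time refers to the size of $G$ and the largest encoding length of a finite value of $\varphi$.

For a weighted multigraph $H$ and $t\geq0$, let $H_t$ be the spanning subgraph formed by the edges of weight at most $t$, and let $\comp(H_t)$ be its number of components.
By Kruskal's algorithm, a minimum spanning tree of a connected $H$ has weight
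\begin{equation}\label{eq:mst}
\mst(H)=\int_0^\infty\big(\comp(H_t)-1\big)\,dt.
\end{equation}

\section{The approximate core of monotone forest games}\label{sec:main}

We begin with a vector $y$ such that $y(V)$ pays for a greedy spanning forest.
The vector $\frac34y$ need not have the core property.
We show that it can be repaired by discounts of total value $\Lambda$, where $\Lambda$ is the optimum of a packing program of polynomial size.
The main step is to round this program into a forest of cost at most $y(V)-\frac43\Lambda$.
Subsection~\ref{sec:conf} defines $y$ and the objects to be packed.
Subsection~\ref{sec:round} carries out the rounding.
Subsection~\ref{sec:alloc} obtains the allocation from the dual program.

\subsection{Replacing trees by small configurations}\label{sec:conf}

The vertex set $B$ of a component of $G_t$ is a \emph{$t$-block} if $\varphi(B)>t$.
As $t$ increases, the component of a vertex $v$ grows and its setup cost does not increase.
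Hence there is a finite number $d_v\geq0$, the \emph{depth} of $v$, such that $v$ lies in a $t$-block exactly when $0\leq t<d_v$.
Vertices of a common block have the same depth.

Let $V^+=\{v:d_v>0\}$.
The \emph{region} of $v\in V^+$ is the $t$-block containing $v$ for $t$ just below $d_v$.
The regions partition $V^+$.
A region $M$ has a common depth $d_M$ and satisfies $\varphi(M)\geq d_M$.
For every $t<d_M$ it is partitioned into $t$-blocks.

Fix a linear order on $V$, and call the first vertex of a set its \emph{leader}.
Define $y_v\in[0,d_v]$ by the condition
\begin{equation}\label{eq:y}
v\text{ is the leader of a $t$-block}\iff 0\leq t<y_v.
\end{equation}
Charging players according to Kruskal's algorithm in this way is a familiar idea for spanning tree games, where it is related to the irreducible core of Bird~\cite{Bird76}.

We measure weights in each region relative to its depth.
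For $\theta\in[0,1)$, the \emph{$\theta$-cells} of a region $M$ are its $(\theta d_M)$-blocks.
The $\theta$-cells of all regions partition $V^+$, and this partition becomes coarser as $\theta$ increases.
The \emph{height} of $v\in V^+$ is $h_v=y_v/d_v\in[0,1]$.
Thus $v$ leads its $\theta$-cell exactly when $\theta<h_v$.

The $\frac16$-cells are called \emph{atoms}.
Let $u_C$ be the leader of an atom $C$, and let $R=\{v\in V^+:h_v>\frac16\}$ be the set of these leaders.
If $C$ has depth $d$, then its other vertices satisfy $y_v\leq d/6<y_{u_C}$.
The graph $G[C]_t$ has $|\{v\in C:y_v>t\}|$ components for $t<d/6$, and is connected for $t\geq d/6$.
Therefore
\begin{equation}\label{eq:atom}
\mst(G[C])=y(C)-y_{u_C}.
\end{equation}

A \emph{configuration} is a pair $K=(Q,A)$ of vertex sets with the following properties.
The set $Q$ is a non-empty union of atoms, $G[Q]$ is connected and $\varphi(Q)<\infty$.
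The set $A\subseteq Q$ has at most one vertex in each atom.
Let $H(Q)$ be obtained from $G[Q]$ by contracting every atom, and put
\[
\kappa(K)=\mst(H(Q))+\varphi(Q),\qquad \sigma(K)=\tfrac34\,y(A)-\kappa(K).
\]
We call $K$ \emph{profitable} if $\sigma(K)>0$.
The next two lemmas pass from trees to configurations and back.

\begin{lemma}\label{lem:tree}
Let $T$ be a tree of finite cost.
If $V(T)\not\subseteq V^+$, then $y(V(T))\leq\cost(T)$.
Otherwise there is a configuration $K=(Q,A)$ with $A\subseteq V(T)$ and
\[
\kappa(K)+y(V(T)\setminus A)\leq\cost(T).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:y}, the vertices of $T$ with $y_v>t$ lie in distinct $t$-blocks, and hence in distinct components of $T_t$.
A vertex of depth zero lies in no $t$-block.
If $T$ has such a vertex, then $\comp(T_t)-1\geq|\{v\in V(T):y_v>t\}|$ for all $t$.
The first assertion follows from~\eqref{eq:mst}.

Now suppose that $V(T)\subseteq V^+$.
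Let $Q$ be the union of the atoms that meet $V(T)$, and let $A$ contain the first vertex of $V(T)\cap C$ for each such atom $C$.
Let $T'$ be the multigraph obtained from $T$ by identifying vertices in the same atom.
It is a connected spanning subgraph of $H(Q)$.
Since $\varphi(Q)\leq\varphi(V(T))$, the pair $K=(Q,A)$ is a configuration with $\kappa(K)\leq\mst(T')+\varphi(V(T))$.

Consider $v\in V(T)\setminus A$ with $y_v>t$, and let $C$ be its atom.
The vertex of $A\cap C$ precedes $v$, so $v\neq u_C$ and $t<y_v\leq d_v/6$.
The $t$-block led by $v$ is therefore contained in $C$.
It contains no vertex preceding $v$, and so it is disjoint from $A$.
Thus the vertices $v$ under consideration lie in distinct components of $T_t$ that miss $A$.
On the other hand, $\comp(T'_t)$ is at most the number of components of $T_t$ that meet $A$, because every vertex of $T$ is identified with a vertex of $A$.
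It follows that
\[
\comp(T_t)-\comp(T'_t)\geq|\{v\in V(T)\setminus A:y_v>t\}|.
\]
Integration gives $w(T)-\mst(T')\geq y(V(T)\setminus A)$, as required.
\qed
\end{proof}

The following proof uses the greedy rule of~\cite{IKK93,GW94}, extended to setup costs and started from a partial solution.

\begin{lemma}\label{lem:complete}
Let $\mathcal N$ be a set of configurations, and let $\mathcal C$ be the set of atoms that are contained in $Q$ for some $(Q,A)\in\mathcal N$.
One can find in polynomial time a spanning forest $F$ with
\[
\cost(F)\leq y(V)+\sum_{K\in\mathcal N}\kappa(K)-\sum_{C\in\mathcal C}y_{u_C}.
\]
\end{lemma}

\begin{proof}
Buy a minimum spanning tree of every atom.
For each $(Q,A)\in\mathcal N$, buy the edges of a minimum spanning tree of $H(Q)$ and pay $\varphi(Q)$.
By~\eqref{eq:atom}, this costs at most $y(V)-y(R)+\sum_{K\in\mathcal N}\kappa(K)$.
Consider the components of the graph formed by $V$ and the bought edges.
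Those containing one of the sets $Q$ are \emph{settled}, and the others are \emph{active}.

Let $t$ increase from $0$.
At time $t$, first scan the edges of weight $t$.
Buy an edge if it joins two different components of which at least one is active.
The merged component is settled if one of its parts was settled, and is active otherwise.
Then settle every active component $Z$ with $\varphi(Z)\leq t$ by paying $\varphi(Z)$.
Each payment at time $t$ is at most $t$, and lowers the number of active components by one.
These payments therefore sum to at most $\int_0^\infty\beta_t\,dt$, where $\beta_t$ counts the active components once time $t$ has been processed.

Let $Z$ be one of these $\beta_t$ components.
All earlier components inside $Z$ were active, so no edge of weight at most $t$ leaves $Z$.
Also $\varphi(Z)>t$.
By~\eqref{eq:mono}, $Z$ is a union of $t$-blocks.
In particular $Z\subseteq V^+$, and $Z$ is a union of atoms outside $\mathcal C$.
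The leader of $Z$ leads both its atom and its $t$-block.
Hence
\[
\beta_t\leq|\{C\text{ an atom}:C\notin\mathcal C,\ y_{u_C}>t\}|.
\]
So all components are eventually settled, at an additional cost of at most $y(R)-\sum_{C\in\mathcal C}y_{u_C}$.

Every final component contains a set whose setup cost was paid, and by~\eqref{eq:mono} this payment covers its own setup cost.
Let $F$ consist of a spanning tree of bought edges in each final component.
The process only has to visit the times that are edge weights or setup costs of current components, so it takes polynomial time.
\qed
\end{proof}

For $A\subseteq V^+$, let $m_t(A)$ be the number of $t$-blocks meeting $A$, and let $r_\theta(A)$ be the number of $\theta$-cells meeting $A$.
Let $L_\theta(A)=\{v\in A:h_v>\theta\}$ be the set of vertices of $A$ that lead their $\theta$-cells.
Define $Y(A)=\int_0^\infty m_t(A)\,dt$.
Summing over the regions $M$, we have
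\begin{equation}\label{eq:Y}
\begin{split}
Y(A)&=\sum_M d_M\int_0^1r_\theta(A\cap M)\,d\theta,\\
y(A)&=\sum_M d_M\int_0^1|L_\theta(A\cap M)|\,d\theta.
\end{split}
\end{equation}
Since $|L_\theta(A\cap M)|\leq r_\theta(A\cap M)$, it follows that $y(A)\leq Y(A)$.

\begin{lemma}\label{lem:small}
Let $K=(Q,A)$ be a profitable configuration, and let $d=\min_{v\in A}d_v$.
Then $A$ meets at least two regions and
\begin{equation}\label{eq:lower}
Y(A)\leq\kappa(K)+d.
\end{equation}
Moreover, $A\cap R\neq\emptyset$, and $Q$ consists of at most $13$ atoms.
\end{lemma}

\begin{proof}
Note that $A\neq\emptyset$, since $\sigma(K)>0$.
Fix $t\geq0$.
A $t$-block $B$ that meets $A$ is either a union of atoms or is contained in one atom.
Let $\widehat B$ be $B$ in the first case, and that atom in the second.
No edge of weight at most $t$ leaves $\widehat B$.
The sets $\widehat B$ are pairwise disjoint, because $A$ has at most one vertex in each atom.
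Each of them contains an atom of $Q$.
Thus $\comp(H(Q)_t)\geq m_t(A)$, and the inequality is strict if some atom of $Q$ lies outside all the sets $\widehat B$.
For $t\geq d$, the atom of a vertex of $A$ of depth $d$ has this property.
By~\eqref{eq:mst} we obtain $\mst(H(Q))\geq Y(A)-d$, which implies~\eqref{eq:lower}.

Suppose that $A$ lies in a single region $M$.
If $Q\not\subseteq M$, then the inequality above is strict for every $t$, and $\mst(H(Q))\geq Y(A)$.
If $Q\subseteq M$, then $\varphi(Q)\geq\varphi(M)\geq d$.
In both cases $\kappa(K)\geq Y(A)\geq y(A)$, which contradicts profitability.
So $A$ meets at least two regions, and $r_\theta(A)\geq2$ for all $\theta$.

If $A\cap R=\emptyset$, then $L_\theta(A)=\emptyset$ for $\theta\geq\frac16$.
In that case~\eqref{eq:Y} gives $y(A)\leq Y(A)-\frac53d\leq\kappa(K)$, again a contradiction.

Finally, let $Q$ consist of $q$ atoms.
Enlarging $A$ preserves profitability, so to bound $q$ we may assume that $A$ meets all of them.
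Then $r_\theta(A)=q$ for $\theta\leq\frac16$, and hence $Y(A)\geq(\frac q6+\frac53)d$.
By~\eqref{eq:lower} and profitability, $Y(A)<\frac34Y(A)+d$, that is, $Y(A)<4d$.
Therefore $q<14$.
\qed
\end{proof}

\subsection{Rounding a fractional packing of configurations}\label{sec:round}

Let $\mathcal K$ be the set of profitable configurations.
A configuration is determined by choosing one vertex in each of its atoms and marking those that belong to $A$.
By Lemma~\ref{lem:small}, $\mathcal K$ has $O(n^{13})$ members and can be listed in polynomial time.
Consider the linear program
\begin{equation}\label{lp:pack}
\Lambda=\max\Big\{\sum_{K\in\mathcal K}\sigma(K)x_K:\ \sum_{K=(Q,A):\,v\in A}x_K\leq1\ \ (v\in R),\ \ x\geq0\Big\}.
\end{equation}
It is bounded, because $A$ meets $R$ for every $(Q,A)\in\mathcal K$.

We round it with a result on hypergraph matchings.
A \emph{fractional matching} of a hypergraph is a vector $x\geq0$ on its edges with $\sum_{e\ni v}x_e\leq1$ at every vertex $v$.
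Parallel edges are allowed.
Put
\[
p(2)=\tfrac23,\qquad p(3)=\tfrac25,\qquad p(4)=\tfrac14,
\]
and $p(j)=0$ for every other $j$.
Guarantees that depend on the size of each edge were introduced by F\"uredi, Kahn and Seymour~\cite{FKS93}.
The recursion below is that of Chan and Lau~\cite{CL12}, in the form used by Bansal and Harris~\cite{BH20}.
For edges of sizes $(2,3,4)$, the results of~\cite{BH20} give the factors $(\frac23,\frac37,0)$ and $(\frac23,\frac13,\frac4{13})$.
We use a different trade-off, which has a short proof.

\begin{lemma}\label{lem:match}
Given a hypergraph whose edges have sizes $2$, $3$ or $4$ and rational weights $g_e$, one can find in polynomial time a matching $N$ such that
\[
g(N)\geq\sum_e p(|e|)\,g_ex_e\qquad\text{for every fractional matching }x.
\]
\end{lemma}

\begin{proof}
Write $p_e=p(|e|)$.
We first claim that every non-zero extreme point $x$ of the fractional matching polytope has an edge $e$ with
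\begin{equation}\label{eq:light}
\sum_{f:\,f\cap e\neq\emptyset}p_fx_f\leq1,
\end{equation}
where the sum includes $f=e$.
Define
\[
b_v=\sum_{f\ni v}x_f,\qquad z_v=\sum_{f\ni v}p_fx_f,\qquad \tau_e=x_e\sum_{v\in e}(1+6p_e-6z_v).
\]
Then $\sum_e\tau_e=\sum_v\big(b_v+6z_v(1-b_v)\big)$.
This is at least the number of vertices with $b_v=1$, which is at least the size of the support of the extreme point $x$.
Hence some edge $e$ has $x_e>0$ and $\tau_e\geq1$.

Let $j=|e|$.
The left side of~\eqref{eq:light} is at most $\sum_{v\in e}z_v-(j-1)p_ex_e$.
If it exceeded $1$, we would have
\[
\tau_e<x_e\big(j+6jp_e-6-6(j-1)p_ex_e\big).
\]
For $j=2,3,4$, the right side equals $4x_e(1-x_e)$, $\frac15x_e(21-24x_e)$ and $\frac12x_e(8-9x_e)$.
The maxima of these quadratics are $1$, $\frac{147}{160}$ and $\frac89$.
This contradicts $\tau_e\geq1$ and proves the claim.

We now use induction on the number of edges.
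Delete all edges of non-positive weight, and return the empty matching if no edge remains.
Otherwise compute an extreme point $x$ that maximizes $\sum_fp_fg_fx_f$, and choose $e$ as in~\eqref{eq:light}.
Let $g'_f=g_f-g_e$ if $f$ meets $e$, and $g'_f=g_f$ otherwise.
Since $g'_e=0$, induction on the hypergraph without $e$ gives a matching $N'$ with
\[
g'(N')\geq\sum_fp_fg'_fx_f\geq\sum_fp_fg_fx_f-g_e.
\]
Let $N=N'\cup\{e\}$ if this is a matching, and $N=N'$ otherwise.
Some edge of $N$ meets $e$, so $g(N)\geq g'(N')+g_e$, as required.
There is at most one recursive call for each edge.
The weights keep a common denominator and their largest absolute value does not grow, so the running time is polynomial.
\qed
\end{proof}

Fix a threshold $\theta$.
A configuration $K=(Q,A)$ will compete only for the leaders $L_\theta(A)$, and is credited only for the vertices in their cells.
Let $A_\theta$ be the set of vertices of $A$ whose $\theta$-cell has its leader in $A$, and define
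\[
g_\theta(K)=\max\{0,\ y(A_\theta)-\kappa(K)\}.
\]
A high threshold leaves few leaders, which is favourable in Lemma~\ref{lem:match}.
But it may also put vertices of $A$ in cells led from outside $A$.
The next lemma shows that a single distribution of thresholds balances these effects for all configurations.

\begin{lemma}\label{lem:key}
Let $\theta$ be uniformly distributed on $[\frac16,\frac45]$.
Then every profitable configuration $K=(Q,A)$ satisfies
\[
\mathbb{E}\big[\,p(|L_\theta(A)|)\,g_\theta(K)\,\big]\geq\tfrac43\,\sigma(K).
\]
\end{lemma}

\begin{proof}
Scaling $w$ and $\varphi$ together changes neither cells nor heights, so we may assume that $\min_{v\in A}d_v=1$.
Abbreviate $\kappa=\kappa(K)$, $g_\theta=g_\theta(K)$, $r_\theta=r_\theta(A)$ and $L_\theta=L_\theta(A)$.
Put $s=y(A)-\kappa$.
Then $\frac43\sigma(K)=s-\frac\kappa3>0$.

We first derive three bounds from the inequality $Y(A)\leq\kappa+1$ of Lemma~\ref{lem:small}.
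By that lemma $r_\theta\geq2$ for all $\theta$, and~\eqref{eq:Y} gives
\begin{equation}\label{eq:b1}
0\leq\int_0^1(r_\theta-2)\,d\theta\leq\kappa-1.
\end{equation}

In each region that meets $A$, choose a vertex of $A$ of greatest height and call it the \emph{top}.
Let $h$ be the least height of a top, and let $A'$ be $A$ without the tops.
If a vertex of $A'\cap M$ leads its $\theta$-cell, then so does the top of $M$.
Hence $r_\theta(A\cap M)\geq1+|L_\theta(A'\cap M)|$ for every region $M$ meeting $A$.
There are at least two such regions, so $Y(A)\geq2+y(A')$ and
\begin{equation}\label{eq:b2}
y(A')\leq\kappa-1.
\end{equation}

Call $\theta\in[0,1)$ \emph{deficient} if $|L_\theta|<r_\theta$.
By~\eqref{eq:Y}, the deficient values have measure at most $Y(A)-y(A)\leq1-s$.
Every $\theta\in[h,1)$ is deficient, since some region then meets $A$ but not $L_\theta$.
Thus the set $D$ of deficient values in $[0,h)$ has measure
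\begin{equation}\label{eq:b3}
|D|\leq(1-s)-(1-h)=h-s.
\end{equation}
In particular $\frac13\leq\frac\kappa3<s\leq h\leq1$.

Next we claim that for every $\theta\in[0,1)$,
\begin{equation}\label{eq:point}
p(|L_\theta|)\,g_\theta\ \geq\ \frac{2s}3\,\mathbf 1_{\theta<h}-\frac{4s}{15}(r_\theta-2)-\frac\kappa5\,\mathbf 1_{\theta\in D}.
\end{equation}
For $\theta\geq h$ the right side is non-positive, so let $\theta<h$.
Then all tops belong to $L_\theta$, and $|L_\theta|\geq2$.
Observe that
\[
\tfrac23\geq p(j)\geq\tfrac23-\tfrac4{15}(j-2)\qquad\text{for all }j\geq2.
\]
If $\theta\notin D$, then $|L_\theta|=r_\theta$, $A_\theta=A$ and $g_\theta=s$, which gives~\eqref{eq:point}.
If $\theta\in D$, then $|L_\theta|\leq r_\theta-1$.
Moreover $A\setminus A_\theta\subseteq A'$, so~\eqref{eq:b2} yields $g_\theta\geq s-\mu$ with $\mu=\min\{s,\kappa-1\}$.
Therefore
\[
p(|L_\theta|)\,g_\theta\geq p(|L_\theta|)\,s-\frac{2\mu}3\geq\frac{2s}3-\frac{4s}{15}(r_\theta-2)-\Big(\frac{2\mu}3-\frac{4s}{15}\Big).
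\]
The claim follows because
\[
\frac{2\mu}3-\frac{4s}{15}=\frac\mu5+\frac{7\mu-4s}{15}\leq\frac{\kappa-1}5+\frac s5\leq\frac\kappa5.
\]

It remains to average the three terms of~\eqref{eq:point}.
For the first term,
\[
\Pr[\theta<h]=\min\Big\{1,\frac{30h-5}{19}\Big\}\geq\frac{3h-1}{2h}.
\]
Here we used $h\leq1$ and the inequality $60h^2-67h+19>0$, which holds because the discriminant is $-71$.
For the second term, the function $r_\theta-2$ is non-negative and non-increasing.
Its mean over $[\frac16,\frac45]$ is thus at most its mean over $[0,\frac45]$, and~\eqref{eq:b1} gives $\mathbb{E}[r_\theta-2]\leq\frac54(\kappa-1)$.
For the third term, the density of $\theta$ is $\frac{30}{19}<\frac53$, so~\eqref{eq:b3} gives $\Pr[\theta\in D]\leq\frac53(h-s)$.
Altogether,
\begin{align*}
\mathbb{E}\big[p(|L_\theta|)\,g_\theta\big]
&\geq s\Big(1-\frac1{3h}\Big)-\frac{s(\kappa-1)}3-\frac{\kappa(h-s)}3\\
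&=s-\frac\kappa3+\frac{1-h}3\Big(\kappa-\frac sh\Big).
\end{align*}
The last term is non-negative, since $s\leq h\leq1\leq\kappa$.
\qed
\end{proof}

\begin{theorem}\label{thm:round}
For every monotone forest game with a value oracle for $\varphi$, a spanning forest $F$ with $\cost(F)\leq y(V)-\frac43\Lambda$ can be found in polynomial time.
\end{theorem}

\begin{proof}
Let $x$ be an optimal solution of LP~\eqref{lp:pack}, and let $\theta\in[\frac16,\frac45]$.
Form a hypergraph that has an edge $L_\theta(A)$ of weight $g_\theta(K)$ for each $K=(Q,A)\in\mathcal K$ with $g_\theta(K)>0$ and $2\leq|L_\theta(A)|\leq4$.
Since $\theta\geq\frac16$, we have $L_\theta(A)\subseteq A\cap R$.
So $x$ restricts to a fractional matching of this hypergraph.
Lemma~\ref{lem:match} gives a set $\mathcal N_\theta$ of these configurations whose sets $L_\theta(A)$ are pairwise disjoint, and such that
\begin{equation}\label{eq:gain}
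\sum_{K\in\mathcal N_\theta}g_\theta(K)\geq\sum_{K=(Q,A)\in\mathcal K}x_K\,p(|L_\theta(A)|)\,g_\theta(K).
\end{equation}

By Lemma~\ref{lem:key}, the mean of the right side over $\theta$ is at least $\frac43\Lambda$.
The cells and their leaders change only when $\theta$ reaches the height of a vertex.
Hence we can try $\theta=\frac16$ and all heights in $(\frac16,\frac45]$, and find a value for which the left side of~\eqref{eq:gain} is at least $\frac43\Lambda$.
Fix this value.

Each set $A_\theta$ lies in the $\theta$-cells led by $L_\theta(A)$.
Different members of $\mathcal N_\theta$ therefore use different cells.
Every atom lies in one $\theta$-cell and contains at most one vertex of each $A$.
It follows that the sets $A_\theta$ for $(Q,A)\in\mathcal N_\theta$ are disjoint, and that their union has at most one vertex in each atom.
Apply Lemma~\ref{lem:complete} to $\mathcal N_\theta$.
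A vertex $v$ of this union lies in an atom $C\in\mathcal C$ and satisfies $y_v\leq y_{u_C}$.
Consequently
\[
\cost(F)\leq y(V)-\sum_{K=(Q,A)\in\mathcal N_\theta}\big(y(A_\theta)-\kappa(K)\big)\leq y(V)-\tfrac43\Lambda.
\]
\qed
\end{proof}

\subsection{Obtaining the allocation and the best ratio}\label{sec:alloc}

The dual of LP~\eqref{lp:pack} supplies the discounts that give $\frac34y$ the core property.

\begin{theorem}\label{thm:main}
Every monotone forest game $\Gamma_{G,\varphi}(V,c)$ has a non-empty $\frac34$-core.
Moreover, given a value oracle for $\varphi$, one can compute in polynomial time a spanning forest $F$ and a vector $a$ with the core property such that
\[
a(V)\geq\tfrac34\cost(F)\geq\tfrac34\,c(V).
\]
\end{theorem}

\begin{proof}
Let $\pi\in\mathbb{R}_+^R$ be an optimal dual solution of LP~\eqref{lp:pack}, and put $\pi_v=0$ for $v\notin R$.
Then $\pi(V)=\Lambda$ and
\begin{equation}\label{eq:dual}
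\tfrac34\,y(A)-\pi(A)\leq\kappa(K)\qquad\text{for every configuration }K=(Q,A).
\end{equation}
Indeed, this is a dual constraint when $K$ is profitable, and it follows from $\pi\geq0$ otherwise.
Define
\[
a_v=\max\{0,\ \tfrac34y_v-\pi_v\}\qquad(v\in V).
\]

We verify the condition of Lemma~\ref{lem:core}.
Let $T$ be a tree of finite cost, and note that $0\leq a\leq y$.
If $V(T)\not\subseteq V^+$, then $a(V(T))\leq\cost(T)$ by Lemma~\ref{lem:tree}.
Otherwise take the configuration $K=(Q,A)$ from that lemma, and let $A^+=\{v\in A:a_v>0\}$.
The pair $(Q,A^+)$ is also a configuration and has the same value of $\kappa$.
By~\eqref{eq:dual}, $a(A)=\frac34y(A^+)-\pi(A^+)\leq\kappa(K)$.
Hence
\[
a(V(T))\leq\kappa(K)+y(V(T)\setminus A)\leq\cost(T),
\]
and $a$ has the core property.

For the forest $F$ of Theorem~\ref{thm:round}, we have
\[
a(V)\geq\tfrac34\,y(V)-\Lambda=\tfrac34\big(y(V)-\tfrac43\Lambda\big)\geq\tfrac34\cost(F).
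\]
The depths, the vector $y$ and the atoms are obtained by running Kruskal's algorithm and evaluating $\varphi$ on its components.
Since LP~\eqref{lp:pack} has polynomial size, the whole construction takes polynomial time.
Rationality was needed only for the running time, so the existence statement holds for real data as well.
\qed
\end{proof}

For edge cover games, the ratio $\frac34$ is forced only by triangles, and bipartite graphs have a non-empty core~\cite{LXF23}.
Once components need three vertices, the same obstruction appears on bipartite graphs.

\begin{theorem}\label{thm:tight}
For every $k\geq2$, there is a size-$k$ game on a cycle whose $\alpha$-core is empty for all $\alpha>\frac34$.
For $k\geq3$, the cycle can be chosen to have even length.
\end{theorem}

\begin{proof}
We take a cycle with three edges of weight $1$ and all other edges of weight $0$.
Deleting the three edges leaves paths with vertex sets $P_1,P_2,P_3$.
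For $k=2$ let their sizes be $1,1,1$, and for $k\geq3$ let them be $k-1,k-1,2$.

Each $P_i$ has fewer than $k$ vertices, so a spanning forest of finite cost contains an edge leaving it.
One edge leaves only two of the three sets, and hence $c(V)=2$.
Any two of the sets have at least $k$ vertices together and are joined by an edge, so $c(P_i\cup P_j)\leq1$ for $i\neq j$.
Summing over the three pairs, a vector with the core property satisfies $2a(V)\leq3$.
Thus $a(V)\leq\frac34c(V)$.
\qed
\end{proof}

By Lemma~\ref{lem:core} and duality, the value of LP~\eqref{lp:tree} is the largest amount that a vector with the core property can recover.
Theorems~\ref{thm:main} and~\ref{thm:tight} therefore give the first statement below.
The second follows by scaling the vector of Theorem~\ref{thm:main} to have sum $\cost(F)$.

\begin{corollary}\label{cor:gap}
The largest integrality gap of LP~\eqref{lp:tree} over all monotone forest games is exactly $\frac43$.
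Given a value oracle for $\varphi$, one can find in polynomial time a spanning forest and a division of its entire cost in which every coalition $S$ pays at most $\frac43c(S)$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

We have shown that $\frac34$ is the best ratio of the approximate core for monotone forest games, and that it is attained in polynomial time with a value oracle for the setup cost.
So the edge cover game on a unit triangle is a worst case for the whole class.
The proof needs neither an optimal forest nor a half-integral relaxation, and it uses nothing about the setup cost except monotonicity.

Two questions seem natural.
First, our linear program has $O(n^{13})$ variables, and a combinatorial algorithm with a small running time would be more useful in practice.
Second, we assumed that every vertex is a player.
With Steiner vertices the class contains Steiner tree games, whose core can be empty~\cite{Meg78}.
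Our argument does not extend to this setting, because a tree through Steiner vertices can be cheaper than every spanning tree of its players.
It would be interesting to know whether the ratio $\frac34$ holds there too.

\end{document}
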